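\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Definition]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Cls}{\mathbb{C}^n}
\newcommand{\Sub}{\mathbb{S}^n}
\newcommand{\SAM}{\mathbb{SAM}^n}
\newcommand{\XOS}{\mathbb{XOS}^n}
\newcommand{\CA}{\mathbb{CA}^n}
\newcommand{\Sym}{\mathbb{SS}^n}
\newcommand{\up}{\overline{f}_{\K}}
\newcommand{\lo}{\underline{f}_{\K}}

\title{Tight Completions of Subadditive Set Functions\\ by Inserting a Single Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent When only some values of a subadditive set function have been queried, each remaining value is confined to an interval. \v{C}ern\'y, Sychrovsk\'y, \'Uradn\'ik and \v{C}ern\'y (2026) bound these intervals by lower and upper completions for subadditive, subadditive monotone, XOS, concave additive and symmetric submodular functions. We give a short, self-contained proof of their result. We insert one hypothetical value into the data and test whether the data are still consistent. The test reduces to linear inequalities in that value, so it gives both completions and their tightness at once. We obtain (i) one derivation of the completions for all five classes; (ii) tight lower completions for subadditive monotone and XOS functions, where the original result asserts tightness only from above; and (iii) a brief proof that the distance between the subadditive, or the symmetric submodular, completions is supermodular on at most four elements.
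\end{abstract}

\section{Introduction}

A set function on $n$ elements has $2^n$ values, and in auctions, cooperative games and machine learning one can usually afford to learn only a few of them. Structural assumptions make those few values informative about the others. The standard assumptions form the complement-free hierarchy~\cite{lehmann}, whose largest class is that of subadditive functions. To choose the next query well, one needs to know exactly what the previous answers imply.

Two lines of work address this. The first comes from incomplete cooperative games. Masuya and Inuiguchi~\cite{masuya} determined the extreme values of a coalition over all superadditive extensions. \v{C}ern\'y, Bok, Hartman and Hlad\'ik~\cite{positivity} characterized extendability and found the extreme values for symmetric convex games. \'Uradn\'ik et al.~\cite{uradnik} then used the superadditive bounds to select queries. The second line asks only whether a partial function has an extension. Bhaskar and Kumar~\cite{bhaskar} give criteria for subadditive and XOS functions, and trace the subadditive monotone criterion to Badanidiyuru et al.~\cite{sketching}.

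\v{C}ern\'y, Sychrovsk\'y, \'Uradn\'ik and \v{C}ern\'y~\cite{source} give completions along the whole hierarchy. This is their main result, stated class by class in their Propositions 2, 3, 7, 10 and 11. Its proof starts from a candidate formula, shows that it bounds every extension, and then verifies that some function attaining it belongs to the class. For subadditive functions, the last step is imported from~\cite[Theorem~3]{masuya}, which says that a splice of the lower and upper functions is subadditive. For XOS functions, both~\cite{source} and~\cite[Lemma~4]{bhaskar} compose fractional covers and then apply Feige's characterization of XOS~\cite{feige}. For the two concave classes, the argument in~\cite{source} is a sketch. We start from a different question:
\begin{center}
\textit{If the query $S$ were answered by the number $t$, would the data still be consistent?}
\end{center}
Each class has a consistency test that follows directly from its definition, and solving the test for $t$ is the whole proof. No bound has to be guessed, and validity and tightness need no separate arguments. The splicing theorem disappears, and the subadditive and subadditive monotone cases become one calculation. The composition of fractional covers and Feige's characterization disappear as well. Linear programming duality is used once, only to put the XOS upper bound in its familiar form.

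The ingredients are not new. Extending by one point is the device behind the Hahn--Banach theorem and Lipschitz extension (cf.~\cite{mcshane}), and Varian~\cite{varian} tests hypothetical observations in this way in demand analysis. The partition test comes from~\cite{masuya}, the cover test is~\cite[Lemma~1]{bhaskar}, and the XOS test underlies~\cite[Theorem~1]{bhaskar}. The symmetric concave case mirrors the convex one in~\cite{positivity}. We prove every test that we use. Our contribution is to show that these tests already contain the completion result, together with two tight lower bounds that~\cite{source} does not provide.

\section{Preliminaries and Problem Formulation}

We keep the notation of~\cite{source}. The ground set is $N=\{1,\dots,n\}$, and all set functions vanish at $\emptyset$.\footnote{This loses nothing. For subadditive and subadditive monotone functions, the only conditions involving $\emptyset$ are $f(\emptyset)\ge0$ and, in the monotone case, $f(\emptyset)\le f(\{i\})$. They concern known values only, so $f(\emptyset)$ can be reset to $0$. XOS functions vanish at $\emptyset$ by definition, and in the concave classes one subtracts a constant.} For $w\in\R^N$, we write $w(A)=\sum_{i\in A}w_i$.

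\begin{definition}
An \emph{incomplete set function} $(f,\K)$ consists of a family $\K\subseteq 2^N$ of \emph{known} sets and their values $f(T)$, $T\in\K$. We require $\K\supseteq\K_0\coloneqq\{\emptyset,N\}\cup\{\{i\}\mid i\in N\}$. For a class $\Cls$ of set functions, a \emph{$\Cls$-extension} is a function $g\in\Cls$ equal to $f$ on $\K$. If there is one, $(f,\K)$ is \emph{$\Cls$-extendable}.
\end{definition}

\begin{definition}
The \emph{$\Cls$-range} of $S\subseteq N$ is the set of values $g(S)$ taken by the $\Cls$-extensions $g$. Functions $\lo$ and $\up$ are \emph{lower} and \emph{upper functions} if they bound the range of every set from below and from above. They are \emph{tight} if these bounds are attained.
\end{definition}

The range of a known set is a single point. We therefore fix an extendable $(f,\K)$ and a set $S\notin\K$. For $t\in\R$, let $f_t$ be equal to $f$ on $\K$ and let $f_t(S)=t$. By definition,
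\begin{equation}\label{eq:insert}
t\text{ lies in the $\Cls$-range of }S
\quad\Longleftrightarrow\quad
(f_t,\K\cup\{S\})\text{ is $\Cls$-extendable}.
\end{equation}

\section{Tight Completions for Classes of Subadditive Functions}\label{sec:bounds}

Propositions~\ref{prop:s}--\ref{prop:box} below together form the completion result. Each is proved in Appendix~\ref{app:proofs}. Nested classes have nested ranges, so the bounds can only narrow as we move down the hierarchy.

\subsection{Subadditive functions}

\begin{definition}
The class $\Sub$ consists of the functions $g$ with $g(A\cup B)\le g(A)+g(B)$ for all disjoint $A,B\subseteq N$.
\end{definition}

Think of $f(T)$ as the price of a known set $T$; prices may be negative. The price of a family is the sum of the prices of its members, and the empty family partitions $\emptyset$. The following is~\cite[Proposition~2]{source}, which goes back to~\cite{masuya}.

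\begin{restatable}{proposition}{sRange}\label{prop:s}
Let $u(A)$ be the least price of a partition of $A$ into known sets. The $\Sub$-range of $S$ is the closed interval with endpoints
\[
\lo(S)=\max_{T\in\K,\ T\supseteq S}\bigl(f(T)-u(T\setminus S)\bigr),
\qquad
\up(S)=u(S).
\]
\end{restatable}

\subsection{Subadditive monotone functions}

\begin{definition}
The class $\SAM$ consists of the functions $g\in\Sub$ with $g(A)\le g(B)$ whenever $A\subseteq B$.
\end{definition}

A \emph{cover} of $A$ is a family whose union contains $A$. Covers now take the place of partitions.

\begin{restatable}{proposition}{samRange}\label{prop:sam}
Let $u(A)$ be the least price of a cover of $A$ by known sets. The $\SAM$-range of $S$ is the closed interval with endpoints
\[
\lo(S)=\max_{T\in\K}\bigl(f(T)-u(T\setminus S)\bigr),
\qquad
\up(S)=u(S).
\]
\end{restatable}

This contains~\cite[Proposition~3]{source}, whose lower function is the same maximum restricted to the sets $T\subseteq S$ and $T\supseteq S$. The restriction can lose information. Take $n=5$, $f(A)=\min\{|A|,3\}$, $\K=\K_0\cup\{\{1,2,4\}\}$ and $S=\{1,2,3\}$. The restricted maximum is $1$, whereas $T=\{1,2,4\}$ gives $2$.

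\subsection{Fractionally subadditive functions}

\begin{definition}
The class $\XOS$ consists of the functions $g(A)=\max_{w\in W}w(A)$, where $W\subseteq\R_+^N$ is finite and non-empty.\footnote{Non-negativity is the usual convention. Both the inclusion $\XOS\subseteq\SAM$ and the covering bound of~\cite{source} require it.}
\end{definition}

The vectors that can occur in an extension lie in
\[
P\coloneqq\{w\in\R_+^N\mid w(T)\le f(T)\text{ for all }T\in\K\}.
\]
This polyhedron contains $0$, and it is bounded because the singletons are known.

\begin{restatable}{proposition}{xosRange}\label{prop:xos}
The $\XOS$-range of $S$ is the closed interval with endpoints
\begin{align*}
\lo(S)&=\max_{T\in\K}\ \min\{w(S)\mid w\in P,\ w(T)=f(T)\},\\
\up(S)&=\max_{w\in P}w(S)
=\min\Bigl\{\sum_{T\in\K}\alpha_Tf(T)\Bigm|\alpha\in\R_+^{\K},\ \sum_{T\ni i}\alpha_T\ge1\text{ for all }i\in S\Bigr\}.
\end{align*}
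\end{restatable}

The last expression is the tight upper function of~\cite[Proposition~7]{source}.

\subsection{Symmetric submodular and concave additive functions}

\begin{definition}
The class $\CA$ consists of the functions $g(A)=\varphi(a(A))$, where $a\in\R_+^N$ is a vector of \emph{weights} and $\varphi$ is concave and non-decreasing. Fixing $a=(1,\dots,1)$ gives the class $\Sym$ of \emph{symmetric submodular} functions.
\end{definition}

\subsubsection{Known weights}

Fix $a$. Let $0=x_0<\dots<x_m=a(N)$ be the distinct weights of the known sets, and let $y_0,\dots,y_m$ be the corresponding values of $f$. For $1\le j\le m$, let $L_j$ be the affine function through $(x_{j-1},y_{j-1})$ and $(x_j,y_j)$. Let $L_{m+1}$ be the constant $y_m$.

\begin{restatable}{proposition}{caRange}\label{prop:ca}
Consider the concave additive extensions with weights $a$, and let $x=a(S)$. If $x=x_j$ for some $j$, the range of $S$ is $\{y_j\}$. Otherwise $x_{j-1}<x<x_j$ for some $2\le j\le m$, and the range is the closed interval with endpoints
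\[
\lo(S)=L_j(x),
\qquad
\up(S)=\min\{L_{j-1}(x),L_{j+1}(x)\}.
\]
\end{restatable}

Unit weights give~\cite[Proposition~10]{source}. The line $L_{m+1}$ handles the last interval, where the formula in~\cite{source} calls for a second larger known size that does not exist. General weights give~\cite[Proposition~11]{source} for a known additive part.

\subsubsection{Bounded weights}

The setting of~\cite[Proposition~11]{source} also allows $a$ to be known only up to bounds. Let $B\subseteq\R_+^N$ be any compact set of allowed weights, such as a box. Let $Q$ consist of those $a\in B$ that satisfy the linear inequalities
\begin{equation}\label{eq:Q}
\begin{gathered}
a(T_2)<a(T_3),\\
\bigl(f(T_3)-f(T_2)\bigr)\bigl(a(T_2)-a(T_1)\bigr)\le\bigl(f(T_2)-f(T_1)\bigr)\bigl(a(T_3)-a(T_2)\bigr)
\end{gathered}
\end{equation}
for all $T_1,T_2,T_3\in\K$ with $f(T_1)\le f(T_2)<f(T_3)$. Write $[\ell_a(S),u_a(S)]$ for the range in Proposition~\ref{prop:ca}.

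\begin{restatable}{proposition}{boxRange}\label{prop:box}
Over the concave additive extensions with weights in $B$, the infimum and supremum of $g(S)$ are
\[
\lo(S)=\inf_{a\in Q}\ell_a(S),
\qquad
\up(S)=\sup_{a\in Q}u_a(S).
\]
Both are attained if $B$ is a single point or if all coordinates of all vectors in $B$ are positive.
\end{restatable}

These bounds are always the best possible. Some proviso on attainment is necessary, although none is stated in~\cite{source}: Appendix~\ref{app:concave} gives an instance with $B=[0,1]^3$ in which the range has no least element.

\section{A Consequence for Choosing Subsets to Query}

Let $f\in\Cls$ be a complete function and let $\MM\subseteq2^N\setminus\K_0$ be the family of queried sets. The $l_1$-\emph{divergence} of~\cite{source} is
\[
\Delta_f(\MM)\coloneqq\sum_{S\subseteq N}\bigl(\up(S)-\lo(S)\bigr),
\qquad \K=\K_0\cup\MM,
\]
where the completions are the tight ones for $\Cls$. When $\Delta_f$ is supermodular, the guarantee for greedy selection~\cite{nemhauser} applies to the reduction $\Delta_f(\emptyset)-\Delta_f(\MM)$.

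\begin{restatable}{proposition}{fourElements}\label{prop:four}
If $n\le4$ and $\Cls$ is $\Sub$ or $\Sym$, then $\Delta_f$ is supermodular for every $f\in\Cls$.
\end{restatable}

This is~\cite[Proposition~14]{source}, proved there through three lemmas and a case analysis; a weighted version for games is~\cite[Proposition~3.9]{uradnik}. Our proof observes that, on four elements, no term in the subadditive formulas involves two queries.

\section{Conclusion}

For each of the five classes, the completions come from solving a consistency test for one unknown value. This gives the bounds of~\cite{source} together with their tightness, and it supplies tight lower functions for $\SAM$ and $\XOS$. We have not examined whether these sharper lower functions change which queries are best in practice.

\appendix

\section{Proofs of Results}\label{app:proofs}

To find a range, we first prove a test for the extendability of an incomplete set function $(p,\LL)$. We then apply it to $(f_t,\K\cup\{S\})$ and use~\eqref{eq:insert}.

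\subsection{Completions for subadditive and subadditive monotone functions}

\sRange*
\samRange*

\begin{proof}[Proof of both propositions]
A \emph{decomposition} means a partition in the case of $\Sub$ and a cover in the case of $\SAM$. For $\SAM$ we consider only non-negative prices: a negative $t$ lies neither in the range nor, by the term $T=\emptyset$, in the claimed interval.

\emph{Test.} Let $u_p(A)$ be the least $p$-price of a decomposition of $A$ into members of $\LL$. Then $(p,\LL)$ is extendable if and only if $u_p=p$ on $\LL$.

Indeed, $u_p$ always belongs to the class. Decompositions of two disjoint sets together decompose their union, at no more than the sum of their prices, and a cover of a set covers all its subsets. This proves sufficiency. Conversely, every extension $g$ satisfies $g\le u_p$. For partitions this is subadditivity. For covers, first shrink the members to a partition, which does not increase their $g$-values. Hence $p=g\le u_p\le p$ on $\LL$.

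\emph{Insertion.} Since $(f,\K)$ is extendable, $u=f$ on $\K$. A decomposition into members of $\K\cup\{S\}$ either avoids $S$ or uses it, so
\[
u_{f_t}(A)=\min\{u(A),\ t+u(A\setminus S)\},
\]
where for partitions the second term is present only if $S\subseteq A$. At $A=S$, the test says $t\le u(S)$. At $A=T\in\K$, it says $t\ge f(T)-u(T\setminus S)$ if the second term is present, and nothing otherwise. These inequalities define the claimed interval.
\end{proof}

\subsection{Completions for XOS functions}

\xosRange*

\begin{proof}
\emph{Test.} $(p,\LL)$ is extendable if and only if for every $T\in\LL$ there is $w^T\in\R_+^N$ with $w^T\le p$ on $\LL$ and $w^T(T)=p(T)$. Given an extension, take for $w^T$ a vector attaining its maximum at $T$. Given the vectors, take the extension $\max_{T\in\LL}w^T$.

\emph{Insertion.} At $T\in\K$, the test asks for $w\in P$ with $w(T)=f(T)$ and $w(S)\le t$. Together, these conditions say $t\ge\lo(S)$. The minima defining $\lo(S)$ exist because $P$ is compact and $(f,\K)$ passes the test, and they are non-negative. At $S$, the test asks for $w\in P$ with $w(S)=t$. Since $P$ is convex and contains $0$, this says $0\le t\le\max_{w\in P}w(S)$.

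This determines the range. The two expressions for $\up(S)$ are dual linear programs, and the first is feasible and bounded, so their values are equal.
\end{proof}

\subsection{Completions for symmetric submodular and concave additive functions}\label{app:concave}

\caRange*

\begin{proof}
Sets of equal weight have equal values, which settles the case $x=x_j$. Otherwise $S$ contains a singleton of positive weight. That singleton is known, so $x_1<x<x_m$, and $2\le j\le m$.

\emph{Test.} Finitely many points with distinct abscissae lie on the graph of a concave non-decreasing function if and only if their successive slopes, followed by $0$, form a non-increasing sequence. Necessity is immediate from the definitions, and for sufficiency one interpolates linearly.

\emph{Insertion.} Let $s_i$ be the slope of $L_i$, so that $s_1\ge\dots\ge s_{m+1}=0$. Inserting the point $(x,t)$ replaces $s_j$ by two slopes, and the test becomes
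\[
s_{j-1}\ \ge\ \frac{t-y_{j-1}}{x-x_{j-1}}\ \ge\ \frac{y_j-t}{x_j-x}\ \ge\ s_{j+1}.
\]
From left to right, these inequalities say $t\le L_{j-1}(x)$, $t\ge L_j(x)$ and $t\le L_{j+1}(x)$.
\end{proof}

If $\varphi$ is instead required to be non-increasing, the condition $s_m\ge0$ is replaced by $s_1\le0$, which the insertion does not affect. The same formulas then hold with $L_{m+1}$ omitted.

\boxRange*

\begin{proof}
Conditions~\eqref{eq:Q} are the preceding test with denominators cleared. The first says that, on $\K$, the value is a non-decreasing function of the weight. The second is automatic when $a(T_1)\ge a(T_2)$. Otherwise it is the slope inequality of concavity, and it includes $s_j\ge s_{j+1}$ whenever $s_{j+1}>0$. Thus $Q$ is exactly the set of weights in $B$ that admit an extension. The range of $S$ is therefore $\bigcup_{a\in Q}[\ell_a(S),u_a(S)]$, which gives the formulas, and also attainment when $B$ is a point.

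Suppose that all coordinates are positive, and hence at least some $\delta>0$. Every value in the range is realized by a linear interpolant $\varphi$, constant beyond $a(N)$, with $\varphi(0)=0$ and slopes in $[0,f(N)/\delta]$. By the compactness of $B$ and the Arzel\`a--Ascoli theorem, an optimizing sequence of pairs $(a,\varphi)$ has a subsequence along which $a$ converges and $\varphi$ converges uniformly on bounded intervals. The limit is an extension attaining the bound.
\end{proof}

To see that attainment can fail, take $B=[0,1]^3$, $\K=\K_0$ and $S=\{1,2\}$, with $f(\{1\})=1$, $f(\{2\})=f(\{3\})=2$ and $f(N)=3$. Every $a\in Q$ has positive coordinates, so $a(\{2\})<a(S)<a(N)$, and concavity forces $g(S)>2$. But $a=(\varepsilon,1,1)$ lies in $Q$ for $0<\varepsilon\le1/2$, and $\ell_a(S)=2+\varepsilon/(1+\varepsilon)$ tends to $2$ as $\varepsilon\to0$.

\subsection{Supermodularity of the divergence}

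\fourElements*

\begin{proof}
Call $h$ a \emph{running minimum} if $h(\MM)=\min(\{c\}\cup\{c_Z\mid Z\in\MM\})$ for constants $c\in\R$ and $c_Z\in\R\cup\{\infty\}$. Adding $Z$ to $\MM$ lowers $h$ by $\max\{0,h(\MM)-c_Z\}$, which does not increase as $\MM$ grows. So $h$ is supermodular; this is the classical facility location example~\cite{nemhauser}. It suffices to write $\Delta_f$ as a sum of running minima. Sets in $\K_0$ contribute zero, so fix $S\notin\K_0$. Then $2\le|S|\le3$.

For $\Sub$, the formulas of Proposition~\ref{prop:s} remain valid when $S$ is known: both return $f(S)$, because $u$ is a subadditive extension. A partition of $S$ has at most one block outside $\K_0$, so $\up(S)$ is a running minimum. Next, $-\lo(S)$ is the minimum of $\sum_if(S_i)-f(T)$ over known $T\supseteq S$ and partitions $\{S_i\}$ of $T\setminus S$ into known sets. Either $T=N$ and $|T\setminus S|\le2$, or $|T\setminus S|\le1$. In both cases the term involves at most one set outside $\K_0$, so $-\lo(S)$ is a running minimum too.

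For $\Sym$, the width $\up(S)-\lo(S)$ depends only on which of the sizes $2$ and $3$ occur in $\MM$. It equals some $c$ if neither occurs, some $c'\in[0,c]$ if only the size other than $|S|$ occurs, and $0$ if the size $|S|$ occurs. This is again a running minimum.
\end{proof}

\end{document}
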